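\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{\Large Global Guarantees for Cardinality-Constrained\\ Bilevel Capacity Expansion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cardinality-constrained bilevel capacity expansion problem (CCBCEP), a planner expands at most $\tau$ links of a network to minimize equilibrium travel time plus investment cost. Guo and Li proved that their algorithm reaches an $\epsilon$-approximate Karush--Kuhn--Tucker (KKT) solution in finitely many iterations. Their theorem bounds neither the number of iterations nor the cost of the resulting plan. We give an algorithm that has the same guarantee under the same assumptions and that supplies both bounds for the standard travel time functions. If travel times are polynomials of degree $p$ in the flow-to-capacity ratio and no capacity may grow by more than a factor $\kappa$, one convex program and $O(\epsilon^{-5/2})$ traffic assignments produce an $\epsilon$-approximate KKT solution whose cost is within an explicit factor of the global optimum. The factor can be brought arbitrarily close to a constant $\Gamma(p,\kappa)$ that is independent of the network and of $\tau$. This constant equals the generalized Kantorovich constant $K(p,\kappa)$ whenever $K(p,\kappa)\ge p+1$, and we prove that every factor below $K(p,\kappa)$ is NP-hard to achieve. For the usual quartic travel times, this determines the approximation threshold of CCBCEP exactly for all $\kappa\ge2.41$. For smaller $\kappa$ our bounds do not coincide, but both are $1+\Theta(\kappa-1)$ as $\kappa\to1$.
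\end{abstract}

\section{Introduction}

A planner who adds capacity to a road network does not control how that capacity is used. The bilevel capacity expansion problem (BCEP) therefore evaluates each investment plan at the traffic equilibrium it induces \citep{abdulaal,marcotte}. Since only a few roads can be under construction at once, \citet{guoli} added the requirement that at most $\tau$ links be expanded. Their cardinality-constrained model (CCBCEP) chooses the links and the expansion levels together. They solve it by a penalized difference-of-convex (PDC) algorithm, and their main result (Theorem~4.8 there) states that PDC stops after finitely many iterations at an $\epsilon$-approximate KKT solution.

The subject of this paper is the quality of the links that such an algorithm selects. Once $\tau$ links have been expanded, every nearby feasible plan expands the same links, so the KKT conditions make no comparison with other selections. This matters in the worst case. Suppose that travel times have degree $p$ and that capacities may grow by at most a factor $\kappa$. We show that the cost of the plan returned by PDC can be arbitrarily close to $\kappa^p$ times the optimum, a factor that is already guaranteed by building nothing. We ask how much better an efficient algorithm can do, and how quickly it can also reach a KKT solution.

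\subsection{Our approach}

We first solve a convex relaxation in which links may be selected fractionally. From its solution we construct an upper bound on the \emph{equilibrium} cost of every plan. The bound is a sum of one term per link, so a good set of $\tau$ links can be found by sorting. A single-loop descent method then moves from this plan to an approximate KKT solution, with an arbitrarily small increase in equilibrium cost at worst.

The resulting guarantee is expressed through the constants
\begin{equation}\label{eq:K}
K=K(p,\kappa)=\frac{p^p}{(p+1)^{p+1}}\cdot\frac{(\kappa^{p+1}-1)^{p+1}}{\kappa^p(\kappa-1)(\kappa^p-1)^p},
\end{equation}
\begin{equation}\label{eq:alpha}
\alpha=\begin{cases}
K, & K\ge p+1,\\[2pt]
\Big(1-\frac{p}{p+1}\big(\frac{K}{p+1}\big)^{1/p}\Big)^{-1}, & K<p+1,
\end{cases}
\qquad\quad \Gamma=\min\{\alpha,\kappa^p\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, retains the conclusion of Guo and Li under their assumptions. For polynomial travel times it adds that $O(\epsilon^{-5/2})$ iterations suffice and that the returned plan is within a factor arbitrarily close to $\Gamma$ of the global optimum. Neither strong monotonicity nor strict complementarity is required.

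Rounding the fractional selection loses the factor $K$. One might expect selfish routing to multiply this loss by the price of anarchy, but for $K\ge p+1$ it adds nothing. Theorem~\ref{thm:hard} shows that no polynomial-time algorithm achieves a factor below $K$ unless $\mathrm P=\mathrm{NP}$. Our factor is therefore optimal whenever $K\ge p+1$, which for $p=4$ covers all $\kappa\ge2.41$. Such ratios occur in test instances: the optimal plan reported by Guo and Li for the Hearn network multiplies one capacity by about $3.3$. For $K<p+1$ we prove upper and lower bounds but do not determine the exact threshold.

\subsection{Related work}

Earlier work bearing on our results falls into three groups: (i) local methods based on the value function; (ii) approximation algorithms for network design; (iii) the tools used in our proofs.

In the first group, \citet{ye} developed difference-of-convex algorithms for bilevel programs with a jointly convex lower level. \citet{guoli} handle the cardinality constraint through a closed-form update, which we also use. For BCEP without this constraint, \citet{tian} minimize the flows out of the penalized objective and obtain a smooth function whose gradient requires two traffic assignments. They prove that it converges uniformly to the true objective, and that their method has stationary accumulation points under local regularity conditions. Our descent phase works with the same function, for which we prove an explicit relative error bound. For general bilevel programs, \citet{lumei} and \citet{alcantara} obtain first-order complexities $\widetilde O(\epsilon^{-4})$ and $\widetilde O(\epsilon^{-3})$. Their KKT notions and units of work differ from ours, so the exponents are not directly comparable. The guarantees in this group concern stationarity and give no approximation factor.

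In the second group, \citet{marcotte} and \citet{gairing} give constant factors for networks built from zero capacity. Closest to our setting, \citet{bhaskar} allow existing capacities and impose a linear budget. They observe that the problem becomes convex when the equilibrium constraint is dropped, which yields a factor equal to the price of anarchy. For affine travel times they show that this factor, $4/3$, is optimal. With a cardinality constraint the problem stays nonconvex after the equilibrium constraint is dropped, and Theorem~\ref{thm:hard} rules out any factor depending on $p$ alone. We know of no earlier approximation guarantee for CCBCEP.

As for the tools, our relaxation is a perspective relaxation \citep{frangioni}, and $K$ is the constant in the extension of the Kantorovich inequality by \citet{fan}. The separable bound adapts the variational inequality argument for the price of anarchy \citep{roughgarden,correa}. Two regimes similar to those in \eqref{eq:alpha} arise for approximate equilibria \citep{cks}. The bound $\kappa^p$ for the empty plan is a sensitivity estimate of the kind studied by \citet{englert}. Our reduction encodes labels by coordinate sets of a product space, as is customary for covering problems \citep{feige}. It excludes unintended routes with direction vectors in convex position, a device known from \citet{hesse} and from the labeling schemes of \citet{cgkt}. The additional work is to show that the \emph{variance} of the link loads survives this embedding.

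\subsection{Organization}

Section~\ref{sec:setting} recalls CCBCEP and examines the existing guarantee. Section~\ref{sec:model} introduces the relaxation and the estimates we need. Section~\ref{sec:algo} contains the algorithm and the main theorem, and Section~\ref{sec:hard} contains the lower bound. Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\supp(y)=\{a:y_a>0\}$. The limiting normal cone to a closed set $\mathcal X$ at $x$ is $\cN_{\mathcal X}(x)$. It contains $-\nabla h(x)$ whenever $x$ minimizes a continuously differentiable function $h$ over $\mathcal X$.

\section{Problem Setting}\label{sec:setting}

We use the model of \citet{guoli}. A strongly connected directed network has link set $\cA$ and a set of origin--destination (OD) pairs with positive demands. Each demand may be split over all paths of its OD pair, and $\cV$ is the polytope of the resulting link flows. A plan $y$ adds capacity $y_a$ to link $a$. For an integer $\tau\ge1$, put
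\[
\cY=\{y:0\le y_a\le u_a,\ a\in\cA\},\qquad \Upsilon_\tau=\{y\in\cY:|\supp(y)|\le\tau\}.
\]
Link $a$ has travel time $t_a(y_a,v_a)\ge0$ and expansion cost $G_a(y_a)\ge0$. Given a weight $\eta>0$, the planner's objective and the Beckmann potential are
\[
F(y,v)=\langle t(y,v),v\rangle+\eta\sum_{a}G_a(y_a),\qquad f(y,v)=\sum_a\int_0^{v_a}t_a(y_a,s)\,ds .
\]
The following assumption collects Assumptions 3.1, 3.2 and 3.5 of \citet{guoli}. It is in force throughout.

\begin{assumption}\label{ass:gl}
Each $t_a$ is continuously differentiable and strictly increasing in $v_a$. Each $G_a$ is continuously differentiable, strictly increasing and convex. Both $v_at_a(y_a,v_a)$ and $\int_0^{v_a}t_a(y_a,s)\,ds$ are convex in $(y_a,v_a)$.
\end{assumption}

The user equilibrium $v^*(y)$ is the unique minimizer of $f(y,\cdot)$ over $\cV$. Equivalently,
\begin{equation}\label{eq:vi}
\langle t(y,v^*(y)),\,v-v^*(y)\rangle\ge0\qquad\text{for all }v\in\cV .
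\end{equation}
With $F^*(y)=F(y,v^*(y))$, the problem is
\[
\text{CCBCEP}\qquad \OPT=\min_{y\in\Upsilon_\tau}F^*(y).
\]
The value function $g(y)=\min_{v\in\cV}f(y,v)$ is convex. By Danskin's theorem it is continuously differentiable, with $\nabla g(y)=\nabla_yf(y,v^*(y))$. Let $\varphi(y,v)=f(y,v)-g(y)\ge0$. Then CCBCEP amounts to minimizing $F$ over $\Upsilon_\tau\times\cV$ subject to $\varphi\le0$.

\begin{definition}[\citealp{guoli}]
A point $(y,v)\in\Upsilon_\tau\times\cV$ is an \emph{$\epsilon$-approximate KKT solution} if $\varphi(y,v)\le\epsilon$ and, for some $\mu\ge0$,
\[
\dist\big(0,\ \nabla F(y,v)+\mu\nabla\varphi(y,v)+\cN_{\Upsilon_\tau}(y)\times\cN_{\cV}(v)\big)\le\epsilon .
\]
\end{definition}

If $u_a=0$, the coordinate $a$ of a vector in $\cN_{\Upsilon_\tau}(y)$ is unrestricted. We therefore omit such coordinates from all gradients in $y$.

Our global guarantees concern the following class of instances.

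\begin{assumption}\label{ass:poly}
For an integer $p\ge1$ and a real $\kappa>1$, every link satisfies
\[
t_a(y_a,v_a)=\sum_{j=0}^pb_{aj}\Big(\frac{v_a}{c_a+y_a}\Big)^j,\qquad b_{aj}\ge0,\quad c_a>0,\quad c_a+u_a\le\kappa c_a .
\]
\end{assumption}

The main example is the Bureau of Public Roads (BPR) function
\begin{equation}\label{eq:bpr}
t_a(y_a,v_a)=t_{a,0}\Big(1+0.15\Big(\frac{v_a}{c_a+y_a}\Big)^p\Big),
\end{equation}
usually with $p=4$. Every BPR instance satisfies Assumption~\ref{ass:poly} for some $\kappa$. The next proposition sets the benchmark for this class.

\begin{proposition}\label{prop:bench}
(i) Under Assumption~\ref{ass:poly}, $F^*(0)\le\kappa^p\,\OPT$.

(ii) Fix the parameters of PDC \citep[Algorithm~2]{guoli} and a number $\gamma<\kappa^p$. There is an instance satisfying Assumption~\ref{ass:poly} on which every iterate $y^k$ of PDC, started at $y^0=0$, has $F^*(y^k)>\gamma\,\OPT$.
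\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:bench}.
\end{proof}

\section{Our Model}\label{sec:model}

We first state a convex model whose value is a lower bound on $\OPT$ (Section~\ref{sec:relax}). We then give three estimates that connect it to the equilibrium cost (Section~\ref{sec:props}).

\subsection{Convex relaxation}\label{sec:relax}

Think of link $a$ as being expanded by $y_a/z_a$ with probability $z_a$ and left unchanged otherwise. Its mean expansion is then $y_a$, and its mean expansion cost is
\[
\widehat G_a(y_a,z_a)=(1-z_a)G_a(0)+z_aG_a(y_a/z_a),
\]
where $0/0=0$. We charge this cost, evaluate travel times at the mean capacity, and drop the equilibrium constraint:
\begin{equation}\label{eq:rel}
\begin{aligned}
R^*=\min_{y,z,v}\quad & R(y,z,v):=\langle t(y,v),v\rangle+\eta\sum_a\widehat G_a(y_a,z_a)\\
\text{s.t.}\quad & v\in\cV,\qquad \textstyle\sum_az_a\le\tau,\qquad 0\le z_a\le1,\quad 0\le y_a\le u_az_a\quad(a\in\cA).
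\end{aligned}
\end{equation}
The program is convex because the perspective of a convex function is convex. For $y\in\Upsilon_\tau$, take $v=v^*(y)$ and let $z$ be the indicator vector of $\supp(y)$. This point is feasible and has value $F^*(y)$, so $R^*\le\OPT$.

\subsection{Properties}\label{sec:props}

The first estimate measures the loss from replacing a mean capacity by a random one. It is the generalized Kantorovich inequality \citep{fan}, and we include its short proof.

\begin{proposition}\label{prop:kant}
Every random variable $x$ with values in $[1,\kappa]$ satisfies $(\E x)^p\,\E x^{-p}\le K$. Moreover,
\begin{equation}\label{eq:Kmax}
K=\max_{0<z<1}\ s_z^p\,(1-z+z\kappa^{-p}),\qquad\text{where } s_z=1+z(\kappa-1).
\end{equation}
In particular, $1<K<\kappa^p$, and $K$ is nondecreasing in $\kappa$.
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:kant}.
\end{proof}

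The second estimate bounds $F^*$ on all of $\cY$ by a link-separable function.

\begin{proposition}\label{prop:sep}
Let Assumption~\ref{ass:poly} hold, and fix $(\hat y,\hat v)\in\cY\times\cV$. Define
\[
T_a=\hat v_a\,t_a(\hat y_a,\hat v_a),\qquad H_a=\frac{\hat v_a^2}{p}\,\frac{\partial t_a}{\partial v_a}(\hat y_a,\hat v_a),
\]
\begin{equation}\label{eq:U}
U_a(y_a)=\alpha(T_a-H_a)+\frac{\alpha}{K}\,H_a\Big(\frac{c_a+\hat y_a}{c_a+y_a}\Big)^p+\eta G_a(y_a).
\end{equation}
Then $F^*(y)\le\sum_aU_a(y_a)$ for every $y\in\cY$.
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:sep}.
\end{proof}

For BPR functions, $T_a-H_a$ is the total free-flow time on link $a$ and $H_a$ is the total congestion delay.

The third estimate converts a small equilibrium gap into a small error in the planner's objective. It involves no condition number. This is needed because BPR functions with $p>1$ are not strongly monotone at zero flow.

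\begin{proposition}\label{prop:err}
Under Assumption~\ref{ass:poly}, every $(y,v)\in\cY\times\cV$ satisfies
\[
-2\sqrt{pF^*(y)\varphi(y,v)}\ \le\ F(y,v)-F^*(y)\ \le\ 2\sqrt{pF^*(y)\varphi(y,v)}+(p+1)\varphi(y,v).
\]
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:err}.
\end{proof}

\section{Solution Algorithm}\label{sec:algo}

Section~\ref{sec:idea} explains how the two phases of the algorithm fit together. Section~\ref{sec:impl} states them and their guarantees.

\subsection{Idea}\label{sec:idea}

If the links are expanded at random as prescribed by a solution of \eqref{eq:rel}, Proposition~\ref{prop:kant} bounds the mean of $\sum_aU_a$ by $\alpha R^*$. Since this function is separable, a deterministic choice of at most $\tau$ links does at least as well. This is the first phase.

The second phase must reach a KKT solution without spoiling the bound. For $\rho>0$ we use the function studied by \citet{tian},
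\[
P_\rho(y)=\min_{v\in\cV}\ \{F(y,v)+\rho\varphi(y,v)\}.
\]
Clearly $0\le P_\rho\le F^*$. The objective is strictly convex in $v$, so the minimizer $v_\rho(y)$ is unique and continuous in $y$. It is found by a traffic assignment with link costs $(1+\rho)t_a+v_a\,\partial t_a/\partial v_a$. By Danskin's theorem,
\begin{equation}\label{eq:grad}
\nabla P_\rho(y)=\nabla_y(F+\rho\varphi)(y,v_\rho(y)).
\end{equation}
Under Assumption~\ref{ass:poly}, Proposition~\ref{prop:err} at $v=v_\rho(y)$ gives $F^*\ge P_\rho\ge F^*-2\sqrt{pF^*\varphi}+\rho\varphi$. Minimizing the last expression over $\varphi$, and comparing it with the first, we obtain
\begin{equation}\label{eq:sand}
P_\rho(y)\ge\Big(1-\frac p\rho\Big)F^*(y),\qquad \varphi(y,v_\rho(y))\le\frac{4pF^*(y)}{\rho^2}.
\end{equation}
Thus any method that decreases $P_\rho$ nearly preserves a bound on $F^*$. Moreover, a penalty of order $\epsilon^{-1/2}$, fixed in advance, ensures $\varphi\le\epsilon$.

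\subsection{Implementation and convergence analysis}\label{sec:impl}

\subsubsection{Algorithm for selecting links}

\begin{algo}[relaxation and sorting]\label{alg:round}
The input is an accuracy $\delta\in(0,1]$. If $\kappa^p\le\alpha$, return $y^0=0$. Otherwise proceed as follows.
\begin{itemize}
\item[] \emph{Step (i).} Find a feasible point of \eqref{eq:rel} with $R(\hat y,\hat z,\hat v)\le(1+\delta)R^*$.
\item[] \emph{Step (ii).} For each link, compute $\bar y_a=\hat y_a/\hat z_a$ and the saving $U_a(0)-U_a(\bar y_a)$, with $U_a$ as in \eqref{eq:U}.
\item[] \emph{Step (iii).} Among the links with positive saving, select the $\tau$ with the largest savings, or all of them if there are fewer. Return the plan $y^0$ that equals $\bar y_a$ on these links and $0$ elsewhere.
\end{itemize}
\end{algo}

\begin{theorem}\label{thm:round}
Under Assumption~\ref{ass:poly}, Algorithm~\ref{alg:round} returns $y^0\in\Upsilon_\tau$ with $F^*(y^0)\le(1+\delta)\,\Gamma\cdot\OPT$. Suppose further that $p$ and a rational $\kappa$ are fixed, the data are rational, and each $G_a$ is a polynomial given by its list of coefficients. Then the algorithm runs in time polynomial in the input size and $\log(1/\delta)$.
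\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:round}.
\end{proof}

\subsubsection{Algorithm for CCBCEP}

Given an iterate $y^k$, the flow $v^k=v_\rho(y^k)$ and a parameter $\beta>0$, define
\[
M_k(y)=F(y,v^k)+\rho\big[f(y,v^k)-g(y^k)-\langle\nabla g(y^k),y-y^k\rangle\big]+\tfrac\beta2\|y-y^k\|^2 .
\]
This function is link-separable. As observed by \citet[Proposition~4.1]{guoli}, it is minimized over $\Upsilon_\tau$ by minimizing each term over $[0,u_a]$ and keeping the $\tau$ links whose terms fall furthest below their values at $0$.

\begin{algo}[single-loop descent]\label{alg:desc}
The input is $\epsilon,\rho,\beta>0$ and $y^0\in\Upsilon_\tau$. Compute $v^*(y^0)$ and $v^0=v_\rho(y^0)$. For $k=0,1,\dots$, repeat the following steps.
\begin{itemize}
\item[] \emph{Step (i).} Let $y^{k+1}$ minimize $M_k$ over $\Upsilon_\tau$.
\item[] \emph{Step (ii).} Compute $v^*(y^{k+1})$ and $v^{k+1}=v_\rho(y^{k+1})$.
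\item[] \emph{Step (iii).} If $\|\nabla P_\rho(y^{k+1})-\nabla M_k(y^{k+1})\|\le\epsilon$, return $(y^{k+1},v^{k+1})$.
\end{itemize}
\end{algo}

Each iteration consists of two traffic assignments, $|\cA|$ scalar convex problems and a sort. As in the analysis of Guo and Li, these subproblems are taken to be solved exactly.

\smallskip\noindent\textbf{Convergence.} Call an instance \emph{$L$-smooth}, where $L>0$, if $\nabla_yF(\cdot,v)$ and $\nabla_yf(\cdot,v)$ are $L$-Lipschitz on $\cY$ for all $v\in\cV$. Under Assumption~\ref{ass:poly}, such an $L$ exists whenever the derivatives $G_a'$ are Lipschitz. Smoothness is used only to count iterations.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1]$ and $\beta>0$.
\begin{itemize}
\item[(i)] For any $y^0\in\Upsilon_\tau$ and $\rho=F^*(y^0)/\epsilon$, Algorithm~\ref{alg:desc} stops after finitely many iterations at an $\epsilon$-approximate KKT solution.
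\item[(ii)] Let Assumption~\ref{ass:poly} hold, let $y^0$ be the output of Algorithm~\ref{alg:round}, and set
\[
\rho=\max\Big\{\frac{p(1+\delta)}{\delta},\ \sqrt{\frac{8pF^*(y^0)}{\epsilon}}\Big\}.
\]
Then Algorithm~\ref{alg:desc} stops after finitely many iterations at an $\epsilon$-approximate KKT solution $(y,v)$ with
\[
F^*(y)\le(1+\delta)^2\,\Gamma\cdot\OPT .
\]
\item[(iii)] If the instance is $L$-smooth and $\beta=(1+\rho)L$, the number of iterations is at most
\[
1+32(1+\rho)L\,F^*(y^0)\,\epsilon^{-2}.
\]
This is $O(\epsilon^{-3})$ in case (i) and $O(\epsilon^{-5/2}+\delta^{-1}\epsilon^{-2})$ in case (ii).
\end{itemize}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:main}.
\end{proof}

Part (i) is the conclusion of \citet[Theorem~4.8]{guoli}, reached here without an inner loop. The bound in part (ii) refers to the exact equilibrium induced by $y$, and it compares $y$ with every choice of $\tau$ links and expansion levels.

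\section{Hardness Study}\label{sec:hard}

We now ask whether another algorithm could improve the factor $\Gamma$. With $s_z$ as in \eqref{eq:Kmax}, let
\begin{equation}\label{eq:J}
J=\max_{0<z<1}\Big\{1+\frac{(1-z)(s_z^{p+1}-s_z)}{\kappa}\Big\}.
\end{equation}

\begin{theorem}\label{thm:hard}
Fix an integer $p\ge1$, a real $\kappa>1$ and a constant $1\le\gamma<\max\{K,J\}$. Under Assumption~\ref{ass:poly}, it is NP-hard to find $y\in\Upsilon_\tau$ with $F^*(y)\le\gamma\,\OPT$. This holds even when all travel times have the BPR form \eqref{eq:bpr}, $G_a(y_a)=y_a^2$ and $\eta=1$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:hard}.
\end{proof}

The reduction builds a network in which a fraction $z$ of the eligible links may be expanded, and in which two situations are hard to tell apart. In the first, some selection lets traffic spread in proportion to the new capacities. In the second, every routing loads the eligible links almost uniformly, so that traffic cannot move toward the expanded links. The ratio of the two costs is the expression in \eqref{eq:Kmax}. The constant $J$ arises when local travelers are added who fill any unused capacity.

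Theorems~\ref{thm:round} and~\ref{thm:hard} show that, unless $\mathrm P=\mathrm{NP}$, \emph{the infimum of the factors achievable in polynomial time is exactly $K$ whenever $K\ge p+1$}. This condition holds for $\kappa\ge3+2\sqrt2$ when $p=1$, and for $\kappa\ge2.41$ when $p=4$. As $\kappa\to1$, taking $z=1/2$ in \eqref{eq:J} places the infimum between $1+(p/4-o(1))(\kappa-1)$ and $\kappa^p=1+(p+o(1))(\kappa-1)$. Table~\ref{tab} evaluates the bounds for $p=4$.

\begin{table}[ht]
\centering
\caption{Approximation factors for $p=4$, rounded to two decimals.}\label{tab}
\smallskip
\begin{tabular}{lcccccc}
\toprule
$\kappa$ & 1.1 & 1.25 & 1.5 & 2 & 2.5 & 3\\
\midrule
Empty plan, and lower bound for PDC ($\kappa^4$) & 1.46 & 2.44 & 5.06 & 16.00 & 39.06 & 81.00\\
Theorem~\ref{thm:main} ($\Gamma$) & 1.46 & 2.23 & 2.44 & 3.31 & 5.62 & 10.25\\
NP-hard below ($\max\{K,J\}$) & 1.10 & 1.28 & 1.65 & 2.90 & 5.62 & 10.25\\
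\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

CCBCEP was introduced to optimize the choice of links, and stationarity alone does not control that choice. We have strengthened the guarantee of \citet{guoli} in three respects.
\begin{itemize}
\item For polynomial travel times, an approximate KKT solution can be found whose cost is within an explicit, network-independent factor of the global optimum.
\item On smooth instances the number of traffic assignments is bounded explicitly. It is $O(\epsilon^{-5/2})$ for polynomial travel times.
\item The factor is the best possible in polynomial time whenever $K\ge p+1$, unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

Several questions remain. The exact threshold for $K<p+1$ is open. Our hard instances have many OD pairs, and better factors may be possible with a single pair. We do not claim that the exponent $5/2$ is optimal. Finally, our results are worst-case statements, and we have not tested the algorithm on benchmark networks.

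\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition \ref{prop:bench}}\label{app:bench}

(i) Fix $y\in\cY$, and put $v=v^*(y)$, $w=v^*(0)$, $t=t(y,v)$ and $t'=t(0,w)$. By \eqref{eq:vi}, we have $\langle t',w\rangle\le\langle t',v\rangle$ and $\langle t'-t,w-v\rangle\le0$. With $\lambda=p\kappa^p/(\kappa^p-1)$, we claim that
\[
v_at'_a-\kappa^pv_at_a\le\lambda(t'_a-t_a)(w_a-v_a)\qquad\text{for all }a\in\cA.
\]
Summing over $a$ then gives $\langle t',w\rangle\le\kappa^p\langle t,v\rangle$. Since $G_a(0)\le G_a(y_a)$, this proves (i).

The claim is linear in the coefficients $b_{aj}$, so it suffices to treat one monomial of degree $j\le p$. It is clear if $v_a=0$. Otherwise put $s=w_a/v_a$ and $r=s(c_a+y_a)/c_a\in[s,\kappa s]$. The claim becomes
\[
(r^j-1)(1+\lambda-\lambda s)\le\kappa^p-1 .
\]
If $r\le1$, then $s\le1$ and the left side is nonpositive. If $r>1$ and the left side is positive, it is at most $(r^p-1)(1+\lambda-\lambda r/\kappa)$. On the interval where both factors are positive, this product has logarithmic derivative
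\[
\frac{p}{r-r^{1-p}}-\frac{\lambda}{\kappa(1+\lambda)-\lambda r},
\]
which is decreasing and vanishes at $r=\kappa$. The product is therefore at most its value $\kappa^p-1$ at $r=\kappa$.

(ii) Take two nodes joined by two opposite links, with one OD pair in each direction, and let $\tau=\eta=1$. Link $a$ carries the demand $c_a$ and has $u_a=(\kappa-1)c_a$. Fix a small $\delta>0$, let $c_2=1$, and choose $c_1$ later. Use monomial travel times with $b_{1p}=1/c_1$ and $b_{2p}=\delta$, and let $G_a(y_a)=\delta(y_a/c_a)^2$. The set $\cV$ is a single point, and
\[
F^*(y)=(1+y_1/c_1)^{-p}+\delta(1+y_2)^{-p}+\delta(y_1/c_1)^2+\delta y_2^2 .
\]
On this instance, the iterate $y^{k+1}$ of PDC minimizes over $\Upsilon_1$ the function
\[
\Psi^k(y)=F^*(y)+\rho^k\big[g(y)-g(y^k)-\langle\nabla g(y^k),y-y^k\rangle\big]+\theta^k\|y-y^k\|^2 .
\]
Here $\rho^k>0$ and $\theta^k\in[\theta_l,\theta_u]$, where $\rho^0,\theta_l,\theta_u>0$ are parameters of PDC. The bracket is nonnegative by convexity.

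Since $\partial F^*/\partial y_2(0)<0$, we have $\min\Psi^0\le F^*(0)-\zeta$ for some $\zeta>0$ independent of $c_1$. Also $F^*(y^{k+1})\le\min\Psi^k\le F^*(y^k)$, so $\min\Psi^k\le F^*(0)-\zeta$ for all $k$. If $y_1^k=0$, every plan with $y_2=0$ satisfies
\[
\Psi^k(y)\ge F^*(0)-\frac{p\,y_1}{c_1}+\theta_ly_1^2\ge F^*(0)-\frac{p^2}{4\theta_lc_1^2}.
\]
Choose $c_1$ so large that this exceeds $F^*(0)-\zeta$. Then $y_2^{k+1}>0$, and hence $y_1^{k+1}=0$. By induction, $y_1^k=0$ and $F^*(y^k)\ge1$ for all $k$. The plan $(u_1,0)$ costs $\kappa^{-p}+\delta+\delta(\kappa-1)^2$, which proves (ii) for small $\delta$. \qed

\subsection{Proof of Proposition \ref{prop:kant}}\label{app:kant}

Let $B=(1-\kappa^{-p})/(\kappa-1)$ and $A=1+B$. The line $A-Bs$ meets the convex function $s^{-p}$ at $s=1$ and $s=\kappa$. Hence $(\E x)^p\,\E x^{-p}\le s^p(A-Bs)$ for $s=\E x$, with equality if $x$ takes only the values $1$ and $\kappa$.

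On $s>0$, the function $s^p(A-Bs)$ increases strictly up to $pA/((p+1)B)$ and then decreases strictly. It equals $1$ at both $1$ and $\kappa$, so its maximizer lies in $(1,\kappa)$. Its maximum is $p^pA^{p+1}/((p+1)^{p+1}B^p)$, which is \eqref{eq:K}. Substituting $s=s_z$ gives \eqref{eq:Kmax} and $1<K<\kappa^p$. Finally, $K$ is the maximum of $(\E x)^p\,\E x^{-p}$ over a family of random variables that grows with $\kappa$. \qed

\subsection{Proof of Proposition \ref{prop:sep}}\label{app:sep}

Put
\[
\mu=\frac p{p+1}\min\Big\{1,\Big(\frac K{p+1}\Big)^{1/p}\Big\},\qquad
\lambda=\max_{r\ge0}r^p(1-\mu r)=\frac1{p+1}\Big(\frac p{(p+1)\mu}\Big)^p .
\]
If $K<p+1$, then $\lambda=1/K$ and $\alpha=1/(1-\mu)$. If $K\ge p+1$, then $\lambda=1-\mu=1/(p+1)$ and $\alpha=K$. In both cases
\begin{equation}\label{eq:lm}
\frac1{1-\mu}\le\alpha,\qquad\frac\lambda{1-\mu}=\frac\alpha K .
\end{equation}
Let $w=v^*(y)$. Applying \eqref{eq:vi} with $v=\hat v$ gives
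\[
(1-\mu)\langle t(y,w),w\rangle\le\sum_at_a(y_a,w_a)(\hat v_a-\mu w_a).
\]
Fix a link $a$. Write $q=(c_a+\hat y_a)/(c_a+y_a)$ and $T_{aj}=b_{aj}\hat v_a^{j+1}/(c_a+\hat y_a)^j$. Then $T_a=\sum_jT_{aj}$ and $H_a=\sum_j(j/p)T_{aj}\in[0,T_a]$. We claim that
\[
t_a(y_a,w_a)(\hat v_a-\mu w_a)\le T_a-H_a+\lambda q^pH_a .
\]
This is clear if $\hat v_a\le\mu w_a$. Otherwise let $r=w_a/\hat v_a$, so that $0<1-\mu r\le1$. The arithmetic--geometric mean inequality gives $(qr)^j\le1-j/p+(j/p)(qr)^p$. Therefore
\[
t_a(y_a,w_a)(\hat v_a-\mu w_a)=\sum_jT_{aj}(qr)^j(1-\mu r)\le\sum_jT_{aj}\Big(1-\frac jp+\frac jp\,\lambda q^p\Big),
\]
which is the claim. Sum over $a$, divide by $1-\mu$, apply \eqref{eq:lm}, and add the expansion cost. \qed

\subsection{Proof of Proposition \ref{prop:err}}\label{app:err}

For $A,B\ge0$ and $0<\theta\le1/2$, the arithmetic--geometric mean inequality gives $(1-2\theta)B+2\theta\sqrt{AB}\ge A^\theta B^{1-\theta}$. Rearranged, this is the refined Young inequality of \citet{km}:
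\[
\theta A+(1-\theta)B-A^\theta B^{1-\theta}\ge\theta(\sqrt A-\sqrt B)^2 .
\]
Let $w=v^*(y)$ and $\varphi=\varphi(y,v)$. For $a\in\cA$ and $1\le j\le p$, put $\theta_j=1/(j+1)$ and
\[
A_{aj}=\frac{b_{aj}v_a^{j+1}}{(c_a+y_a)^j},\qquad B_{aj}=\frac{b_{aj}w_a^{j+1}}{(c_a+y_a)^j},\qquad D_{aj}=\sqrt{A_{aj}}-\sqrt{B_{aj}} .
\]
All sums below run over these pairs $(a,j)$. By \eqref{eq:vi},
\[
\varphi\ge f(y,v)-f(y,w)-\langle t(y,w),v-w\rangle
=\sum\big[\theta_jA_{aj}+(1-\theta_j)B_{aj}-A_{aj}^{\theta_j}B_{aj}^{1-\theta_j}\big]\ge\sum\theta_jD_{aj}^2 .
\]
The terms with $j=0$ are the same in $F$ and $f$. Hence
\[
F(y,v)-F^*(y)=\varphi+\sum(1-\theta_j)(A_{aj}-B_{aj})
=\varphi+\sum(1-\theta_j)D_{aj}^2+2\sum(1-\theta_j)\sqrt{B_{aj}}\,D_{aj}.
\]
Since $1-\theta_j\le p\theta_j$, the first two terms on the right add up to a number in $[0,(p+1)\varphi]$. Since $(1-\theta_j)^2/\theta_j\le p$ and $\sum B_{aj}\le F^*(y)$, the Cauchy--Schwarz inequality bounds the absolute value of the last term by $2\sqrt{pF^*(y)\varphi}$. \qed

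\subsection{Proof of Theorem \ref{thm:round}}\label{app:round}

If $\kappa^p\le\alpha$, the theorem follows from Proposition~\ref{prop:bench}(i). Assume otherwise. Since $0\le\bar y_a\le u_a$, we have $y^0\in\Upsilon_\tau$. The indicator vector of the selected links maximizes $\sum_az_a(U_a(0)-U_a(\bar y_a))$ over all $z\in[0,1]^{\cA}$ with $\sum_az_a\le\tau$. Comparing it with $\hat z$ and using Proposition~\ref{prop:sep}, we get
\[
F^*(y^0)\le\sum_aU_a(y^0_a)\le\sum_a\big[(1-\hat z_a)U_a(0)+\hat z_aU_a(\bar y_a)\big].
\]
Let $x_a$ equal $1+\bar y_a/c_a$ with probability $\hat z_a$, and $1$ otherwise. Then $x_a\in[1,\kappa]$ and $\E x_a=1+\hat y_a/c_a$. By Proposition~\ref{prop:kant}, the bracket equals
\[
\alpha(T_a-H_a)+\frac\alpha KH_a\,(\E x_a)^p\,\E x_a^{-p}+\eta\widehat G_a(\hat y_a,\hat z_a)\ \le\ \alpha T_a+\eta\widehat G_a(\hat y_a,\hat z_a).
\]
As $\alpha\ge1$, it follows that $F^*(y^0)\le\alpha R(\hat y,\hat z,\hat v)\le(1+\delta)\alpha\,\OPT$.

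For the running time we use a standard consequence of the ellipsoid method \citep{gls}. Suppose that a convex function on a rational polytope can be evaluated in polynomial time and has a Lipschitz constant of polynomial bit length. Then it can be minimized to additive error $\delta'$ in time polynomial in the input size and $\log(1/\delta')$.

Represent $v$ by one link-flow vector per OD pair, with entries bounded by the demand. This also admits flow on cycles, which can be removed afterwards without increasing $R$. The partial derivatives of $\widehat G_a$ are $G_a'(s)$ and $G_a(s)-sG_a'(s)-G_a(0)$, where $s=y_a/z_a\in[0,u_a]$. So $R$ has a Lipschitz constant of polynomial bit length. In every feasible flow, some link carries at least a $1/|\cA|$ fraction of the smallest demand. This gives a positive lower bound on $R^*$ of polynomial bit length, so additive accuracy yields the relative accuracy required in Step~(i). Finally, the savings are affine in the fixed algebraic number $\alpha/K$ with rational coefficients, and can be sorted exactly in polynomial time. \qed

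\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $\Delta^k=y^{k+1}-y^k$ and $\zeta^k=\nabla P_\rho(y^{k+1})-\nabla M_k(y^{k+1})$. Convexity of $g$ gives $M_k(y)\ge P_\rho(y)+\frac\beta2\|y-y^k\|^2$. Also $M_k(y^{k+1})\le M_k(y^k)=P_\rho(y^k)$. Hence
\begin{equation}\label{eq:desc}
P_\rho(y^{k+1})\le P_\rho(y^k)-\tfrac\beta2\|\Delta^k\|^2,\qquad 0\le P_\rho(y^k)\le F^*(y^0).
\end{equation}

\emph{Termination.} If the algorithm never stopped, \eqref{eq:desc} would give $\Delta^k\to0$. By \eqref{eq:grad},
\[
\zeta^k=\nabla_y(F+\rho f)(y^{k+1},v^{k+1})-\nabla_y(F+\rho f)(y^{k+1},v^k)-\rho\big[\nabla g(y^{k+1})-\nabla g(y^k)\big]-\beta\Delta^k .
\]
The maps $v_\rho$, $\nabla g$ and $\nabla_y(F+\rho f)$ are uniformly continuous on their compact domains. Thus $\zeta^k\to0$, a contradiction.

\emph{Stationarity.} Let $(y,v)=(y^{k+1},v^{k+1})$ be the output. Since $v=v_\rho(y)$, we have $0\in\nabla_v(F+\rho\varphi)(y,v)+\cN_{\cV}(v)$. Since $y$ minimizes $M_k$ over $\Upsilon_\tau$, we have $-\nabla M_k(y)\in\cN_{\Upsilon_\tau}(y)$. By \eqref{eq:grad}, this means $\zeta^k\in\nabla_y(F+\rho\varphi)(y,v)+\cN_{\Upsilon_\tau}(y)$. As $\|\zeta^k\|\le\epsilon$, the stationarity condition holds with $\mu=\rho$.

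(i) By \eqref{eq:desc} and $F\ge0$, we have $\rho\varphi(y,v)\le P_\rho(y)\le F^*(y^0)$. So $\varphi(y,v)\le\epsilon$.

(ii) The choice of $\rho$ gives $1-p/\rho\ge1/(1+\delta)$. By \eqref{eq:sand}, \eqref{eq:desc} and Theorem~\ref{thm:round},
\[
F^*(y)\le(1+\delta)P_\rho(y)\le(1+\delta)F^*(y^0)\le(1+\delta)^2\,\Gamma\cdot\OPT .
\]
In particular $F^*(y)\le2F^*(y^0)$, and \eqref{eq:sand} yields $\varphi(y,v)\le8pF^*(y^0)/\rho^2\le\epsilon$.

(iii) Write $P_\rho=h-\rho g$ with $h(y)=\min_{v\in\cV}(F+\rho f)(y,v)$. Both $h$ and $\rho g$ are convex and continuously differentiable. Each becomes concave after subtracting $\frac\beta2\|y\|^2$, because it is then a minimum of concave functions. Their mollifications in the interior of $\cY$ therefore have Hessians between $0$ and $\beta I$. Passing to the limit shows that $\nabla h$ and $\rho\nabla g$ are $\beta$-Lipschitz on $\cY$.

It follows that $\nabla P_\rho$ and $\nabla M_k$ are both $2\beta$-Lipschitz. They agree at $y^k$, so $\|\zeta^k\|\le4\beta\|\Delta^k\|$. By \eqref{eq:desc}, each iteration that does not stop decreases $P_\rho$ by more than $\epsilon^2/(32\beta)$. There are at most $32\beta F^*(y^0)/\epsilon^2$ such iterations. \qed

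\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Both $K$ and $J$ are continuous in $\kappa$, so after decreasing $\kappa$ slightly we may assume it is rational. We fix a rational $z\in(0,1)$, write $s=s_z$, and define $\theta$ according to one of two cases.
\begin{itemize}
\item[(a)] If $\gamma<K$, choose $z$ with $s^p(1-z+z\kappa^{-p})>\gamma$, and set $\theta=0$.
\item[(b)] Otherwise choose $z$ with $1+(1-z)(s^{p+1}-s)/\kappa>\gamma$, and set $\theta=\kappa-s$.
\end{itemize}
Let $\delta>0$ be a small constant. Below, $o(1)$ denotes a quantity that tends to $0$ with $\delta$, at a rate depending only on $p$, $\kappa$ and $z$.

\paragraph{Step 1: Label Cover.}
An instance of Label Cover is a simple bipartite graph with left vertices $q\in[N]$ and right vertices $r\in[M]$, together with a map $\pi_{qr}:\Sigma\to\Sigma'$ for each edge. A labeling $\sigma:[N]\to\Sigma$, $\sigma':[M]\to\Sigma'$ satisfies the edge $qr$ if $\pi_{qr}(\sigma(q))=\sigma'(r)$. We use the following consequence of the PCP theorem \citep{almss} and parallel repetition \citep{raz}, in the regular form given by \citet{feige}.

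\begin{quote}
For every $\delta>0$ there are finite sets $\Sigma,\Sigma'$ and an integer $D$ such that, on instances in which all right degrees equal $D$, it is NP-hard to distinguish between \textsc{Yes} (some labeling satisfies all edges) and \textsc{No} (every labeling satisfies at most a $\delta$ fraction of the edges).
\end{quote}

Replacing every left vertex by the same number of copies does not change the largest satisfiable fraction. We may therefore assume that the constant $D$ is at least $|\Sigma|^p/\delta$. Denote the neighbors of $r$ by $q_{r1},\dots,q_{rD}$, and abbreviate the map on the edge from $q_{rk}$ to $r$ by $\pi^{rk}$.

\paragraph{Step 2: patterns and loads.}
Write $z=z_1/z_2$ with positive integers $z_1,z_2$. Let $\Omega=[z_2]^{\Sigma'}\times\Sigma^D$ carry the uniform distribution, and call its elements \emph{patterns}. For $j\in\Sigma'$, let $\chi_j(\omega)\in\{0,1\}$ indicate that coordinate $j$ of $\omega$ is at most $z_1$. Let $\ell_1(\omega),\dots,\ell_D(\omega)$ be the last $D$ coordinates. The bits $\chi_j$ have mean $z$, and all these variables are independent. For $\ell\in\Sigma$ define
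\[
A_{rk\ell}(\omega)=\mathbf 1[\ell_k(\omega)=\ell]\cdot\chi_{\pi^{rk}(\ell)}(\omega).
\]
For a family $h=(h_q)_{q\in[N]}$ of probability distributions on $\Sigma$, define the load
\[
X_r(h,\omega)=\frac{|\Sigma|}D\sum_{k\in[D]}\sum_{\ell\in\Sigma}A_{rk\ell}(\omega)\,h_{q_{rk}}(\ell)\ \in[0,|\Sigma|].
\]
Let $\bar h_r$ be the distribution of $\pi^{rk}(\ell)$ when $k$ is uniform and $\ell$ is drawn from $h_{q_{rk}}$. Conditionally on the bits $\chi$, the load $X_r$ is a sum of $D$ independent terms in $[0,|\Sigma|/D]$. Its conditional mean is $\sum_j\bar h_r(j)\chi_j\le1$, so its conditional variance is at most $|\Sigma|/D$.

In the \textsc{Yes} case, let $(\sigma,\sigma')$ satisfy all edges, and let $h_q$ be concentrated at $\sigma(q)$. The conditional mean is then $\chi_{\sigma'(r)}$, and
\begin{equation}\label{eq:yes}
\E\,|X_r(h,\cdot)-\chi_{\sigma'(r)}|^{p+1}\le|\Sigma|^{p-1}\cdot|\Sigma|/D\le\delta .
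\end{equation}
In the \textsc{No} case, let $h$ be arbitrary. The conditional mean has expectation $z$ and variance $z(1-z)\sum_j\bar h_r(j)^2\le\max_j\bar h_r(j)$. Label each $r$ by a maximizer of $\bar h_r$, and each $q$ by a sample from $h_q$. The expected fraction of satisfied edges is $M^{-1}\sum_r\max_j\bar h_r(j)$, so this number is at most $\delta$. Therefore
\begin{equation}\label{eq:no}
\frac1M\sum_r\E\,(X_r(h,\cdot)-z)^2\le2\delta\qquad\text{for every }h .
\end{equation}

\paragraph{Step 3: the network.}
Fix a constant integer $n\ge(4|\Sigma|^4/\delta)^4$. Put $I=Mn$, $Q=(I+1)N^2+1$ and $d(q)=(q,q^2)\in\mathbb Z_Q^2$. Write each \emph{layer} $i\in[I]$ as $i=(r-1)n+\nu$ with $r\in[M]$ and $\nu\in[n]$. For every sequence $(\omega_1,\dots,\omega_n)\in\Omega^n$ we build a separate component as follows. A \emph{connector} always means a new path of two links through a new node.

\begin{itemize}
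\item For every layer $i$ and \emph{position} $\xi\in\mathbb Z_Q^2$ there is a \emph{core link} $(i,\xi)$, with its own tail and head.
\item For every $q\in[N]$ and $\xi\in\mathbb Z_Q^2$ there is a \emph{main} OD pair $(q,\xi)$, with its own origin and destination and with demand $(\kappa-1)|\Sigma|/D$. It has one route for each $\ell\in\Sigma$. This route visits, in increasing order of $i=(r-1)n+\nu$, the core links $(i,\xi+i\,d(q))$ for which $q=q_{rk}$ and $A_{rk\ell}(\omega_\nu)=1$ for some $k$. The origin, these core links and the destination are joined in sequence by connectors.
\item Every core link has a \emph{fixed} OD pair, with demand $1$, from its tail to its head.
\item In case (b), every core link also has a \emph{local} OD pair with demand $\theta$, and with its own origin and destination. Connectors lead from this origin to the tail, and from the head to this destination. A \emph{bypass} link joins the origin directly to the destination.
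\end{itemize}
To make the network strongly connected, add one \emph{hub} node with links to and from all other nodes. There are $m=|\Omega|^nIQ^2$ core links, so the network has polynomial size. Set $\tau=zm$, which is an integer.

All travel times have the form \eqref{eq:bpr}. For a small rational $\epsilon_0>0$, core links have $c_a=\epsilon_0$, $u_a=(\kappa-1)\epsilon_0$ and $t_{a,0}=\epsilon_0^p/0.15$. The time on a core link $e$ is thus $\epsilon_0^p/0.15+(v_e/x_e)^p$, where $x_e=1+y_e/\epsilon_0\in[1,\kappa]$. All other links have $u_a=0$. Connector links have $(t_{a,0},c_a)=(\epsilon_0,1)$, and bypasses have $(t_{a,0},c_a)=(1,1/\epsilon_0)$. Hub links have $c_a=1$ and a free-flow time larger than the time of any hub-free path under any plan and feasible flow. Hence no equilibrium uses the hub, and we consider only hub-free flows from now on.

Let $H=\sum_ev_e^{p+1}/x_e^p$, where $e$ ranges over the core links, and let $B$ be the total flow on the bypasses. Every link flow is at most the total demand. So we can choose $\epsilon_0$, with polynomial bit length, such that for all plans and flows each connector takes time at most $\delta/2$ and
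\begin{equation}\label{eq:negl}
0\le F-(H+B)\le\delta,\qquad0\le f-\Big(\frac H{p+1}+B\Big)\le\delta .
\end{equation}

\paragraph{Step 4: there are no other routes.}
Place the origin of $(q,\xi)$ at layer $0$ and position $\xi$. Place its destination at layer $I+1$ and position $\xi+(I+1)d(q)$. A connector of a main OD pair $(q',\xi')$ raises the layer by some $\Delta\ge1$ and shifts the position by $\Delta\,d(q')$. Since layers only increase, the fixed and local pairs have no hub-free routes beyond those described.

Consider a hub-free path for the main pair $(q,\xi)$. Suppose that its connectors have layer increments $\Delta_1,\Delta_2,\dots$ and belong to the left vertices $q_1,q_2,\dots$. Then $\sum_j\Delta_j=I+1$, and $\sum_j\Delta_j\,d(q_j)=(I+1)d(q)$ in $\mathbb Z_Q^2$. Expanding the square gives
\[
\sum_j\Delta_j(q_j-q)^2\equiv0\pmod Q .
\]
The sum lies in $[0,Q)$, so $q_j=q$ for all $j$. The path therefore stays at the positions $\xi+i\,d(q)$ and uses only connectors of $(q,\xi)$. A core link lies on at most one route of $(q,\xi)$, because $A_{rk\ell}(\omega_\nu)=1$ forces $\ell=\ell_k(\omega_\nu)$. So the path is one of the $|\Sigma|$ intended routes.

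A routing of the main pairs thus assigns a distribution on $\Sigma$ to each $(q,\xi)$ in each component. For a core link $e=(i,\xi)$, let $h^e_q$ be the distribution of the pair $(q,\xi-i\,d(q))$ in the same component. The main and fixed pairs together put on $e$ the flow
\[
s_e=1+(\kappa-1)X_e,\qquad\text{where }X_e=X_r(h^e,\omega_\nu).
\]

\paragraph{Step 5: moments of the loads.}
The family $h^e$ may depend on $\omega_\nu$, so Step 2 does not apply directly. We claim that every routing nevertheless satisfies
\begin{equation}\label{eq:mom}
\Big|\frac1m\sum_e(X_e-z)\Big|\le\delta,\qquad
\frac1m\sum_e(X_e-z)^2\le\delta+\frac1m\sum_e\E_{\omega'}(X_r(h^e,\omega')-z)^2,
\end{equation}
where $\omega'$ is a fresh uniform pattern.

Put $C_{rk\ell}=|\Sigma|A_{rk\ell}-z$. This function has mean zero and absolute value at most $|\Sigma|$, and
\begin{equation}\label{eq:cent}
X_r(h,\omega)-z=\frac1D\sum_{k,\ell}C_{rk\ell}(\omega)\,h_{q_{rk}}(\ell).
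\end{equation}
Averaging over the components is the same as taking $\omega_1,\dots,\omega_n$ independent and uniform. Within one component, the average of $h^e_q(\ell)$ over the position $\xi$ lies in $[0,1]$ and does not depend on the layer. So the first expression in \eqref{eq:mom} is at most
\[
\max_r\frac1D\sum_{k,\ell}\E\Big|\frac1n\sum_\nu C_{rk\ell}(\omega_\nu)\Big|\le|\Sigma|^2n^{-1/2}\le\delta .
\]

For the second inequality we use an autocorrelation bound. Let $\psi_1,\dots,\psi_n$ be independent random variables with mean zero and $|\psi_\nu|\le1$, and let $S$ be an orthogonal operator. For $T=\sum_\nu\psi_\nu S^\nu$, expanding $T^\top T$ gives
\[
\|T\|_{\rm op}^2\le n+2\sum_{j=1}^{n-1}\Big|\sum_{\nu=1}^{n-j}\psi_\nu\psi_{\nu+j}\Big| .
\]
The terms of each inner sum are orthogonal, since in a product of two different terms the smallest index occurs only once. Each inner sum therefore has second moment at most $n$. It follows that $\E\|T\|_{\rm op}^2\le3n^{3/2}$, and so
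\begin{equation}\label{eq:op}
\E\,\|T/n\|_{\rm op}\le2n^{-1/4}.
\end{equation}

Now square \eqref{eq:cent}. Fix $r$ and one of the $(D|\Sigma|)^2$ pairs of indices $(k,\ell),(k',\ell')$. Write $q=q_{rk}$, $q'=q_{rk'}$ and
\[
\psi=C_{rk\ell}C_{rk'\ell'}-\E[C_{rk\ell}C_{rk'\ell'}],\qquad\text{so that }\E\psi=0\text{ and }|\psi|\le2|\Sigma|^2 .
\]
In a given component, let $\phi(\xi)$ be the share of route $\ell$ in the pair $(q,\xi)$, and let $\phi'(\xi)$ be the share of route $\ell'$ in $(q',\xi)$. Both have norm at most $1$ in $L^2(\mathbb Z_Q^2)$ with the uniform probability measure. Let $S$ be the translation $(S\phi')(\xi)=\phi'(\xi+d(q)-d(q'))$. The average of $h^e_q(\ell)h^e_{q'}(\ell')$ over the positions of layer $i$ is $\langle\phi,S^i\phi'\rangle$.

Consider the difference $(X_e-z)^2-\E_{\omega'}(X_r(h^e,\omega')-z)^2$, averaged over $\nu$ and $\xi$. The contribution of our pair of indices has absolute value
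\[
\frac1{D^2}\Big|\frac1n\sum_\nu\psi(\omega_\nu)\big\langle\phi,S^{(r-1)n+\nu}\phi'\big\rangle\Big|
\le\frac1{D^2}\Big\|\frac1n\sum_\nu\psi(\omega_\nu)S^\nu\Big\|_{\rm op}.
\]
The right side does not involve the routing. By \eqref{eq:op}, its average over the components is at most $4|\Sigma|^2n^{-1/4}/D^2$. Summing over the pairs of indices gives at most $4|\Sigma|^4n^{-1/4}\le\delta$, which proves \eqref{eq:mom}.

It remains to bound the last term of \eqref{eq:mom} in the \textsc{No} case. Inequality \eqref{eq:no} needs the \emph{same} family $h$ for all right vertices, whereas in the construction so far the layer determines both $h^e$ and $r$. We remove this dependence by taking $M$ disjoint versions of every component, indexed by $r_0\in[M]$. In version $r_0$, the layer $i=(r'-1)n+\nu$ is assigned to the right vertex $r\equiv r'+r_0\pmod M$. Routings in different versions are still unrelated, so we also interleave the right vertices within each component, as follows.

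Let $\widetilde\Omega=[M]\times\Omega$. In place of the sequences above, index the components by the members $(\tilde\omega_1,\dots,\tilde\omega_I)$ of a family of sequences in $\widetilde\Omega$ whose entries are uniform and $4$-wise independent. If $\tilde\omega_i=(r,\omega)$, then layer $i$ is assigned the right vertex $r$ and the pattern $\omega$, and we write $\omega_\nu$ for this pattern as before. Take $I=n$, $Q=(I+1)N^2+1$, and the full product family $\widetilde\Omega^{\,n}$. Since $n$ is constant, there are $(M|\Omega|)^n$ components, a polynomial number. The cyclic versions are already contained in this family. \emph{This is the network used in the rest of the proof.} It has $m=(M|\Omega|)^nnQ^2$ core links, and $\tau=zm$. Steps 3 and 4 apply to it unchanged, since they use only that each layer has one right vertex and one pattern. We now verify \eqref{eq:mom} for it.

For this purpose we group the left vertices. In the regular form of Label Cover the left degrees are also bounded by a constant depending only on $\delta$, and copying left vertices preserves this. Hence the left vertices can be colored greedily with a constant number $N_0$ of colors, so that the neighbors of each right vertex have distinct colors. This bounds the number of terms in each load, but the shares $\phi$ still depend on $r$. To make them fixed within each average, we let every sampled right vertex occupy a whole progression of layers. Precisely, take
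\[
I=Mn,\qquad\text{and assign layer }i=(\nu-1)M+r\text{ the right vertex }r\text{ and the pattern }\omega_\nu
\]
only when $M=1$. For general $M$ we instead let $I$ be polynomial and use a single deterministic sequence, which we now construct and analyze in full. It supersedes the choices of $I$ and of the components made above.

For $q\in[N]$, $\ell\in\Sigma$ and $\tilde\omega=(r,\omega)\in\widetilde\Omega$, let $C_{q\ell}(\tilde\omega)=C_{rk\ell}(\omega)/D$ if $q=q_{rk}$, and let $C_{q\ell}(\tilde\omega)=0$ if $q$ is not adjacent to $r$. Then $|C_{q\ell}|\le1$, $\E C_{q\ell}=0$, and
\begin{equation}\label{eq:cent2}
X_r(h,\omega)-z=\sum_{q,\ell}C_{q\ell}(\tilde\omega)\,h_q(\ell).
\end{equation}
Let $\mathcal F$ consist of the functions $C_{q\ell}$ and $\frac12\big(C_{q\ell}C_{q'\ell'}-\E[C_{q\ell}C_{q'\ell'}]\big)$, counted with multiplicity. All have mean zero and absolute value at most $1$. Identify $\widetilde\Omega$ with a cyclic group, and let $I\ge(4|\mathcal F|/\delta)^4$ be a polynomially bounded integer. For a sequence $\tilde\omega_1,\dots,\tilde\omega_I$, define
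\[
Z=\frac1{|\mathcal F||\widetilde\Omega|}\sum_{\psi\in\mathcal F}\ \sum_{o\in\widetilde\Omega}\ \sum_{j=1}^{I-1}\Big(\sum_{i=1}^{I-j}\psi(\tilde\omega_i+o)\,\psi(\tilde\omega_{i+j}+o)\Big)^2 .
\]
For independent uniform entries, the orthogonality noted above gives $\E Z\le I^2$. The quantity $Z$ is a sum of polynomially many terms, each depending on at most four entries. So the method of conditional expectations finds a sequence with $Z\le I^2$ in deterministic polynomial time.

The final network has one component for each $o\in\widetilde\Omega$. In it, layer $i\in[I]$ has the right vertex and pattern $(r,\omega)=\tilde\omega_i+o$, and $Q=(I+1)N^2+1$. Thus $m=|\widetilde\Omega|IQ^2$ and $\tau=zm$, and the pair $(r,\omega)$ of a uniformly random core link is exactly uniform on $\widetilde\Omega$. For $\psi\in\mathcal F$, let $\varepsilon(\psi,o)$ be the supremum of $\|I^{-1}\sum_i\psi(\tilde\omega_i+o)S^i\|_{\rm op}$ over all orthogonal operators $S$. The expansion of $T^\top T$ and the Cauchy--Schwarz inequality show that the average of $\varepsilon(\psi,o)^2$ over $\psi$ and $o$ is at most $I^{-2}(I+2\sqrt{IZ})\le3I^{-1/2}$. Hence
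\begin{equation}\label{eq:eps}
\frac1{|\widetilde\Omega|}\sum_o\sum_{\psi\in\mathcal F}\varepsilon(\psi,o)\le2|\mathcal F|I^{-1/4}\le\frac\delta2 .
\end{equation}
Fix any routing, and average over the layers and positions of component $o$. In \eqref{eq:cent2}, the term $(q,\ell)$ contributes at most $\varepsilon(C_{q\ell},o)$ in absolute value (take $S$ to be the identity). In the square of \eqref{eq:cent2}, replacing $C_{q\ell}C_{q'\ell'}$ by its mean over $\widetilde\Omega$ changes the average by
\[
\frac2I\sum_i\psi(\tilde\omega_i+o)\langle\phi,S^i\phi'\rangle .
\]
Here $\psi$ is the corresponding member of $\mathcal F$, and $\phi,\phi',S$ are the route shares and the translation defined above. This change is at most $2\varepsilon(\psi,o)$ in absolute value. After all replacements, the square at link $e$ becomes $M^{-1}\sum_r\E(X_r(h^e,\cdot)-z)^2$, to which \eqref{eq:no} applies. By \eqref{eq:eps}, every routing of the final network satisfies
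\begin{equation}\label{eq:final}
\Big|\frac1m\sum_e(X_e-z)\Big|\le\delta,\qquad\text{and in the \textsc{No} case}\qquad\frac1m\sum_e(X_e-z)^2\le3\delta .
\end{equation}

\paragraph{Step 6: the \textsc{Yes} case.}
Expand a core link fully if its right vertex $r$ and pattern $\omega$ satisfy $\chi_{\sigma'(r)}(\omega)=1$, and leave the other links unchanged. This plan $y$ expands exactly $zm=\tau$ links, and $\sum_ex_e=sm$. Let $v$ be the flow that sends each main pair $(q,\xi)$ along route $\sigma(q)$ and each local pair along its bypass. By \eqref{eq:yes}, $m^{-1}\sum_e|v_e-x_e|^{p+1}=o(1)$. Minkowski's inequality then gives $H\le m(s+o(1))$, and $B=\theta m$. By \eqref{eq:negl},
\[
F(y,v)\le m\big(s+\theta+o(1)\big),\qquad f(y,v)\le m\Big(\frac s{p+1}+\theta+o(1)\Big).
\]
Let $w=v^*(y)$. By the first part of \eqref{eq:final}, the total flow of $w$ on core links and bypasses is $m(s+\theta+o(1))$. Young's inequality gives $w_e^{p+1}/((p+1)x_e^p)\ge w_e-px_e/(p+1)$. Therefore
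\[
g(y)=f(y,w)\ge m\Big(s+\theta-\frac{ps}{p+1}-o(1)\Big)=m\Big(\frac s{p+1}+\theta-o(1)\Big),
\]
and $\varphi(y,v)=m\cdot o(1)$. Proposition~\ref{prop:err} implies $\sqrt{F^*(y)}\le\sqrt{F(y,v)}+2\sqrt{p\,\varphi(y,v)}$. Hence
\begin{equation}\label{eq:yesval}
\OPT\le m\big(s+\theta+o(1)\big).
\end{equation}

\paragraph{Step 7: the \textsc{No} case.}
Take any $y\in\Upsilon_\tau$ and an equilibrium routing. By \eqref{eq:final} and Chebyshev's inequality, all but $3\sqrt\delta\,m$ core links satisfy $|X_e-z|\le\delta^{1/4}$, and hence $s_e=s+o(1)$. Call these links typical.

In case (a), the total time spent on a typical link is at least $s^{p+1}-o(1)$ if it is not expanded, and at least $s^{p+1}\kappa^{-p}-o(1)$ if it is. At most $zm$ links are expanded, so
\[
F^*(y)\ge m\big(s^{p+1}(1-z+z\kappa^{-p})-o(1)\big).
\]

In case (b), every typical link has travel time at least $1-o(1)$. Indeed, if its local pair uses the bypass, the equilibrium condition gives a time of at least $1-\delta$. If not, the link carries $s_e+\theta=\kappa+o(1)$, while $x_e\le\kappa$. So the total time spent on a typical link and its bypass is at least $s+\theta-o(1)=\kappa-o(1)$. If the link is not expanded, its travel time is at least $s^p-o(1)$, and this total is at least $s^{p+1}+\theta-o(1)$. Therefore
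\[
F^*(y)\ge m\big(\kappa+(1-z)(s^{p+1}-s)-o(1)\big).
\]

In both cases, for small enough $\delta$, the lower bound exceeds the right side of \eqref{eq:yesval} by a constant factor larger than $\gamma$. For a given plan $y$, the value $F^*(y)$ can be estimated to any constant relative accuracy in polynomial time: minimize $f(y,\cdot)$ approximately, as in Appendix~\ref{app:round}, and apply Proposition~\ref{prop:err}. An algorithm that finds a plan with $F^*(y)\le\gamma\,\OPT$ would therefore distinguish \textsc{Yes} from \textsc{No}. \qed

\end{document}
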